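# How Many Pairs Does a Space-Time Composite Likelihood Need? A Smoothness Threshold for Scattered Sites in a Fixed Domain

Claude

*Autonomous unpublished manuscript*

We study how many pairs of observations a composite likelihood must use in order to estimate the variance of a Gaussian space-time field at the rate \(\sqrt n\) of maximum likelihood. The field is observed without error at \(n\) independent uniform sites in a fixed domain. Its correlation is known and comparable to a product of Matérn correlations, a condition that covers separable, product-sum and many Gneiting models. Let \(p\le q\) be the smoothness exponents per dimension of the two factors. We prove that \(n^{1+\varepsilon}\) pairs suffice for every \(\varepsilon>0\) if and only if \(q\ge2p\). When \(q<2p\), every pairwise, block or Vecchia likelihood with a nearly linear number of pairs loses a power of \(n\), however its terms are selected from the sites and weighted. When \(q\ge2p\), a likelihood of differences with signed weights attains the rate \(\sqrt n\). For \(p<q\), we also show that space and time cutoffs allow this rate only if they admit of order \(n^{1+p/q}\) pairs, and that this order suffices. The factor-of-two threshold governs kriging from subsets of the data as well.

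KEY WORDS: Composite likelihood; Expander graph; Fixed-domain asymptotics; Godambe information; Screening effect; Space-time geostatistics.

## 1. INTRODUCTION

The Gaussian likelihood of \(n\) irregularly placed observations is too expensive for many space-time datasets. A composite likelihood (CL) replaces it with a sum of low-dimensional terms (Lindsay 1988). Examples include the conditional likelihood of Vecchia (1988) and the likelihood of differences of Curriero and Lele (1999). The basic question is how much information a short sum can retain.

Bevilacqua, Gaetan, Mateu, and Porcu (2012), henceforth BGMP, proposed a weighted composite likelihood (WCL) that keeps the pairs within a spatial and a temporal cutoff. In their lattice examples, discarding distant pairs often improved the estimates, and they observed that statistical and computational efficiency need not conflict. Later work includes data-driven selection of the terms (Huang and Ferrari 2021) and random thinning of nearest-neighbor pairs (Bevilacqua, Cuevas-Pacheco, and Caamaño-Carrillo 2026). Vecchia likelihoods are also applied to large space-time datasets (Gyger, Furrer, and Sigrist 2026).

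For dense sampling, the available guarantees concern other kinds of models. Bachoc, Bevilacqua, and Velandia (2019) proved that adjacent pairs are efficient for the exponential covariance on an interval. Kang, Schäfer, Guinness, and Katzfuss (2024), building on Schäfer, Katzfuss, and Owhadi (2021), obtained efficiency with polylogarithmic conditioning sets for elliptic models with boundary conditioning and homogeneous sites. The general infill theory of maximum likelihood in Castruccio (2026) excludes separable models.

The space-time covariances used by BGMP are nonsmooth along both axes. Stein (2005, 2011) showed, for particular configurations of sites, that such ridges can prevent nearby observations from screening out distant ones. This does not determine whether some other small set of observations would do. For example, the covariance \(e^{-|h|-|u|}\) has a sparse precision matrix on a full lattice, the setting of Ying (1993).

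In this article we treat scattered sites, which are a natural model for mobile sensors. We determine exactly which product-type covariances admit a \(\sqrt n\)-consistent CL estimator of the variance with a nearly linear number of pairs. The negative half holds simultaneously for all selections of terms and all weights. We also find the exact order of the cost of cutoff weights when the two exponents differ. For the double exponential model in the plane, cutoffs require \(n^{3/2}\) pairs, whereas \(n^{1+\varepsilon}\) suitably chosen pairs are enough. To our knowledge, these results are new.

The proofs borrow three ideas. The passage from expansion to an \(\ell^1\) inequality follows Berinde et al. (2008). The approximation spaces are those of Smolyak (1963). The iterated Monte Carlo projection is due to Wasilkowski and Woźniakowski (2007); see also Krieg (2019). The main new steps are an expansion property of random sites for \(q<2p\) and a reconstruction from pairs for \(q\ge2p\).

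Section 2 defines the estimating functions, and Section 3 states the main results. Section 4 treats prediction, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendices.

## 2. CL ESTIMATION

Let \(Z\) be a Gaussian field with constant mean on \(D=[0,1]^{d_1}\times[0,1]^{d_2}\). We observe \(Z_i=Z(s_i,t_i)\), \(i=1,\dots,n\), with covariance matrix \(\Sigma\). Unless stated otherwise, the correlation is known and the parameter is \(\theta=\log\sigma^2\), where \(\sigma^2\) is the variance. Moments of \(Z\) are conditional on the sites.

A *composite estimating function* is a sum
\[
\Psi=\sum_b\Psi_b(Z_i:i\in B_b)
\]
of centered, square-integrable terms. The blocks \(B_b\) and the functions \(\Psi_b\) may depend on all the sites and on the parameters. We say that \(\Psi\) *uses* the pair \(\{i,j\}\) if some block contains both indices. This class includes the scores of pairwise, block and Vecchia likelihoods, and that of the two-taper likelihood of Kaufman, Schervish, and Nychka (2008).

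With \(l^{(1)}\) the full score, define the Godambe information and the efficiency by
\[
G(\Psi)=\frac{\operatorname{cov}(\Psi,l^{(1)})^2}{\operatorname{var}\Psi},\qquad \operatorname{eff}(\Psi)=\frac{2G(\Psi)}{n},
\]
where \(0/0=0\). Maximum likelihood has efficiency \(1\), and restricted maximum likelihood has efficiency \(1-1/n\).

Our positive results use only the WCL score
\[
\Psi_w=\frac12\sum_{i<j}w_{ij}\left(\frac{U_{ij}^2}{2\gamma_{ij}}-1\right),\qquad U_{ij}=Z_i-Z_j,\quad 2\gamma_{ij}=\operatorname{var}U_{ij}. \tag{1}
\]
Unlike BGMP, we allow weights of either sign. They may depend on the sites and on an auxiliary randomization, but not on \(\sigma^2\). If \(G(\Psi_w)>0\), the root \(\hat\sigma^2\) of (1) is unbiased with variance \(\sigma^4/G(\Psi_w)\).

## 3. ASYMPTOTIC PROPERTIES OF CL ESTIMATORS

### 3.1 Setup

For \(p,q>0\), let \(K\) be the product covariance with spectral density
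\[
(1+\|\omega_1\|^2)^{-d_1(1+p)/2}\,(1+\|\omega_2\|^2)^{-d_2(1+q)/2}. \tag{2}
\]
Thus a Matérn factor of smoothness \(\nu\) in dimension \(d\) has exponent \(2\nu/d\). We assume:

- (C1) The variance of every finite linear combination of values of \(Z\) on \(D\) lies between two fixed positive multiples of its variance under \(K\).
- (C2) The sites are independent, uniform on \(D\), and independent of \(Z\). There is no measurement error.

Condition (C1) does not require separability. We label the factors so that \(p\le q\). We call the first factor space and the second time, although the roles may be reversed in an application.

### 3.2 Arbitrary Selections of Pairs

**Theorem 1.** Assume (C1) and (C2).

(a) If \(q<2p\), there is \(c>0\) such that, with probability tending to one, every composite estimating function using at most \(n^{1+c}\) pairs satisfies \(\operatorname{eff}(\Psi)\le n^{-c}\).

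(b) If \(q\ge2p\), then for every \(\varepsilon>0\) there are real weights for which \(1/\operatorname{eff}(\Psi_w)=O_P(1)\) and, with probability tending to one, at most \(n^{1+\varepsilon}\) weights are nonzero. In particular, \(\hat\sigma^2\) is \(\sqrt n\)-consistent.

**Remarks:**

1. Part (a) covers Vecchia likelihoods with any ordering and any conditioning sets of size at most \(n^{c/2}\).

2. The following heuristic explains the factor two. Two sites at almost the same location measure a temporal increment. To accuracy \(n^{-p}\) in variance, an increment within a time cell of volume \(v\) can be reused over a spatial region of volume \(v^{-q/p}/n\). That region contains about \(v^{2-q/p}\) suitable pairs, since both times must fall in the cell. Such pairs remain available as \(v\to0\) exactly when \(q\ge2p\). Part (a) shows that more complicated configurations do not lower the threshold.

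### 3.3 Cutoff Weights

Write \(|\cdot|\) for the maximum norm. Deterministic cutoffs \(r_1,r_2\in(0,1]\), which may depend on \(n\), *admit* the pairs with \(|s_i-s_j|\le r_1\) and \(|t_i-t_j|\le r_2\). The expected number of admitted pairs is of order \(M_n=n^2r_1^{d_1}r_2^{d_2}\).

**Theorem 2.** Assume (C1), (C2) and \(p<q\).

(a) If \(M_n=o(n^{1+p/q})\), the supremum of \(\operatorname{eff}(\Psi)\) over composite estimating functions that use only admitted pairs tends to zero in probability.

(b) There are cutoffs with \(r_2=1\) and \(M_n\asymp n^{1+p/q}\), and real weights on the admitted pairs, for which \(1/\operatorname{eff}(\Psi_w)=O_P(1)\).

**Remark.** The negative results extend to other parameters. Suppose the derivative \(\dot\Sigma\) with respect to a parameter satisfies \(-b\Sigma\preceq\dot\Sigma\preceq b\Sigma\) for a constant \(b\). The proofs then give the bounds of Theorems 1(a) and 2(a) for \(2G/(b^2n)\). This covers the ranges of a separable Matérn model, whose log spectral density has bounded derivatives in the ranges.

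## 4. PREDICTION FROM SUBSETS OF THE DATA

BGMP left prediction for future work. Let
\[
\operatorname{mse}(k)=\min\{\operatorname{var}(Z_n\mid Z_i,\ i\in B):\ B\subset\{1,\dots,n-1\},\ |B|\le k\}
\]
be the simple kriging variance from the best \(k\) observations.

**Theorem 3.** Assume (C1) and (C2).

(a) If \(q<2p\), there is \(c>0\) such that \(\operatorname{mse}(n^c)/\operatorname{mse}(n-1)\ge n^c\) with probability tending to one.

(b) If \(q\ge2p\), then \(\operatorname{mse}(n^\varepsilon)/\operatorname{mse}(n-1)=O_P(1)\) for every \(\varepsilon>0\).

Thus, when \(q<2p\), screening fails at a typical site by a polynomial factor, even for an optimally chosen set of \(n^c\) observations.

## 5. EXAMPLES

Let \(\mathcal M_\nu\) be the Matérn correlation, and consider \(\mathbb R^d\times\mathbb R\).

**Proposition 1.** The following models satisfy (C1), for any positive range parameters.

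1. The model \(k_1\mathcal M_\nu(\|h\|)\mathcal M_{\nu'}(|u|)+k_2\mathcal M_\nu(\|h\|)+k_3\mathcal M_{\nu'}(|u|)\), with \(k_1>0\) and \(k_2,k_3\ge0\). Its exponents are \(2\nu/d\) and \(2\nu'\).

2. The model of Gneiting (2002),
\[
C(h,u)=\frac{\sigma^2}{(1+|u|^{2\alpha})^{\tau}}\,\mathcal M_\nu\!\left(\frac{\|h\|}{(1+|u|^{2\alpha})^{\beta/2}}\right), \tag{3}
\]
with \(0<\alpha<1\), \(0\le\beta\le1\) and \(\tau>\beta d/2\). Its exponents are \(2\nu/d\) and \(2\alpha\).

The space-time simulations of BGMP use the double exponential model, and (3) with \(d=2\), \(\tau=1\), \(\nu=\alpha=1/2\) and \(\beta<1\). Both lie exactly at the threshold. Table 1 lists some consequences.

Table 1. Pairs required for the rate \(\sqrt n\) in the plane, under (C2)

| Model | \((p,q)\) | Cutoffs | Arbitrary selection |
|---|---|---|---|
| Double exponential, or (3) with \(\nu=\alpha=1/2\) | \((1/2,1)\) | \(n^{3/2}\) | at most \(n^{1+\varepsilon}\) |
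| (3) with \(\nu=1/2\), \(\alpha=3/8\) | \((1/2,3/4)\) | \(n^{5/3}\) | more than \(n^{1+c}\) |
| Separable, \(\nu=3/2\), \(\nu'=1/2\) | \((1,3/2)\) | \(n^{5/3}\) | more than \(n^{1+c}\) |
| Separable, \(\nu=5/2\), \(\nu'=1/2\) | \((1,5/2)\) | \(n^{7/5}\) | at most \(n^{1+\varepsilon}\) |

## 6. CONCLUSIONS

For product-type covariances at densely scattered sites, the ratio of the two smoothness exponents decides whether a nearly linear number of pairs can match the rate of maximum likelihood. Below the ratio two, no selection can. At or above it, a selection exists, but it cannot be obtained from cutoffs. These conclusions do not contradict the increasing-domain lattice results of BGMP.

Our constructions give the optimal rate, but we do not claim efficiency tending to one or good finite-sample constants. The best exponent \(c\) in Theorem 1(a) remains open. The lower bounds do not cover methods whose estimating functions are dense in the observations, such as latent-basis approximations.

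## APPENDIX A: PRELIMINARY LEMMAS

We take \(Z\) centered. This is harmless, because the negative results allow a known mean and our estimators use only contrasts. The symbols \(\lesssim\) and \(\asymp\) hide constants independent of \(n\), and "whp" means with probability tending to one. For matrices, \(\|\cdot\|_1\) and \(\|\cdot\|_F\) are the trace and Frobenius norms.

The reproducing kernel space of \(K\) is \(H=H_1\otimes H_2\), where the factors are Sobolev spaces of orders \(d_1(1+p)/2\) and \(d_2(1+q)/2\). By (C1) and continuity, every finite signed measure \(\lambda\) on \(D\) satisfies
\[
\operatorname{var}\lambda(Z)\asymp\sup\{\lambda(f)^2:\|f\|_H\le1\}. \tag{A.1}
\]
When \(p=q\), the upper bound in (C1) also holds with \(p\) replaced by any \(p'\in(0,p)\). Lemmas 3 and 7 use only that upper bound.

**Lemma 1.** For every composite \(\Psi\), there is a symmetric matrix \(A\), whose off-diagonal entries vanish on unused pairs, such that
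\[
2G(\Psi)\le\|B\|_1^2/\|B\|_F^2,\qquad B=\Sigma^{1/2}A\Sigma^{1/2}.
\]
For a parameter with \(-b\Sigma\preceq\dot\Sigma\preceq b\Sigma\), the bound is multiplied by \(b^2\).

*Proof.* The score lies in the second Wiener chaos. Projecting \(\Psi\) on that chaos preserves its covariance with the score and does not increase its variance. The projection of \(\Psi_b\) is a centered quadratic form in the variables of \(B_b\), as its Hermite expansion in those variables shows. So we may take \(\Psi=Z'AZ-\operatorname{tr}A\Sigma\). Then \(2G=(\operatorname{tr}A\dot\Sigma)^2/\|B\|_F^2\), and \(|\operatorname{tr}A\dot\Sigma|\le b\|B\|_1\). For \(\log\sigma^2\), we have \(b=1\). □

For \(v=(v_1,v_2)\in(0,1]^2\), call two distinct sites *\(v\)-neighbors* if \(|s_i-s_j|\le v_1^{1/d_1}\) and \(|t_i-t_j|\le v_2^{1/d_2}\).

**Lemma 2.** Let \(a\in\mathbb R^n\), and let \(F\) be a nonempty set of sites.

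(i) If no site of \(F\) has a \(v\)-neighbor in the support of \(a\), then \(a'\Sigma a\gtrsim v_1^pv_2^q\sum_Fa_i^2\).

(ii) Suppose no two sites of \(F'\subset F\) are \(v\)-neighbors, and all their \(v\)-neighbors in the support of \(a\) belong to \(F\). Then
\[
a'\Sigma a\gtrsim\frac{v_1^pv_2^q}{|F|}\Big(\sum_{F'}|a_i|-\sum_{F\setminus F'}|a_i|\Big)_+^2 .
\]

*Proof.* Fix smooth probability densities \(\phi_1,\phi_2\) supported in \(\{|\cdot|<1/2\}\), and put
\[
f(s,t)=\sum_ia_i\,\phi_1\big((s-s_i)v_1^{-1/d_1}\big)\,\phi_2\big((t-t_i)v_2^{-1/d_2}\big).
\]
Since \(v_1\le1\),
\[
v_1^{1+p}|\hat\phi_1(v_1^{1/d_1}\omega)|^2\lesssim(1+\|\omega\|^2)^{-d_1(1+p)/2},
\]
and likewise for the second factor. By (C1), (2) and Plancherel's identity,
\[
a'\Sigma a\gtrsim v_1^pv_2^q\,(v_1v_2)^{-1}\int f^2.
\]
Bumps at sites that are not neighbors have disjoint supports, which gives (i).

For (ii), let \(\Omega\) be the union of the supports of the bumps at \(F'\). It has volume at most \(|F|v_1v_2\), and
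\[
\int_\Omega|f|\ge v_1v_2\Big(\sum_{F'}|a_i|-\sum_{F\setminus F'}|a_i|\Big).
\]
Apply the Cauchy–Schwarz inequality. □

Fix an integer exceeding both Sobolev orders. "Polynomial" will mean a polynomial of at most that degree in each variable. For \(j\) a power of \(2^{d_1}\), let \(P_j\) be the \(L^2\) projection on piecewise polynomials over \(j\) equal dyadic space cubes. Define \(Q_k\) similarly in time, for \(k\) a power of \(2^{d_2}\). We use the standard bounds (Dupont and Scott 1980, with the Sobolev embedding)
\[
\|f-P_jf\|_2^2\lesssim j^{-1-p}\|f\|_{H_1}^2,\qquad\|f-P_jf\|_\infty^2\lesssim j^{-p}\|f\|_{H_1}^2, \tag{A.2}
\]
and their analogues for \(Q_k\) with exponent \(q\). Let \(\Delta P_j\) and \(\Delta Q_k\) be the differences of consecutive projections, with \(\Delta P_1=P_1\) and \(\Delta Q_1=Q_1\).

Let \(h\) be a power of \(2^{d_1}\), and let \(J\ge h\) be real. A *tube* is the product of one of the \(h\) space cubes with the whole time domain. Put \(k^*=k(1+\log k)^2\), and let \(j(k)\) be the largest power of \(2^{d_1}\) not exceeding \(\max(h,J/k^*)\). Define
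\[
\Pi_{J,h}=\sum_{k\le J/h}P_{j(k)}\otimes\Delta Q_k. \tag{A.3}
\]
This orthogonal projection acts separately on each tube. Its range \(V_{J,h}\) increases with \(J\).

**Lemma 3.** Let \(p<q\) and \(Y=Z-\Pi_{J,h}Z\). The kernel of \(\Pi_{J,h}\) satisfies \(\Pi_{J,h}(x,x)\lesssim J\), so \(\dim V_{J,h}\lesssim J\). Moreover,
\[
\sup_x\operatorname{var}Y(x)\lesssim J^{-p}+(J/h)^{-q}.
\]
If \(h=1\), then also \(\iint\operatorname{cov}\{Y(x),Y(y)\}^2\,dx\,dy\lesssim J^{-1-2p}\).

*Proof.* The diagonal of the kernel is bounded by a multiple of \(\sum_{k\le J/h}(h+J/k^*)k\lesssim J\), since \(k\) runs through a geometric sequence.

Let \(Z_{jk}=(\Delta P_j\otimes\Delta Q_k)Z\). By (A.1) and (A.2), its pointwise standard deviation is \(\lesssim j^{-p/2}k^{-q/2}\). Its covariance operator has rank \(\lesssim jk\) and norm \(\lesssim j^{-1-p}k^{-1-q}\).

The square root of the Hilbert–Schmidt norm of the covariance operator is a norm on fields, being the Schatten 4-norm of \(f\mapsto\int fZ\). For \(Z_{jk}\), it is \(\lesssim j^{-(1+2p)/4}k^{-(1+2q)/4}\).

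The field \(Y\) is a sum of terms \(Z_{jk}\) with \(j>J/k^*\) or \(k>J/h\). For \(0<a<b\), the sum of \(j^{-a}k^{-b}\) over these indices is \(\lesssim J^{-a}+(J/h)^{-b}\). The triangle inequality gives both claims. □

**Lemma 4.** Let \(\eta=\eta_n\in[1/n,1]\). Suppose the matrix \(A\) of Lemma 1 and a set \(E\) of sites are such that each row \(a_i\), \(i\notin E\), satisfies
\[
a_i'\Sigma a_i\ge\eta^{-2-3p}n^{-p}\sum_{j\notin E}a_{ij}^2. \tag{A.4}
\]
If \(p<q\), then \(\operatorname{eff}(\Psi)\lesssim|E|/n+O_P(\eta)\), uniformly in \(A\) and \(E\). If \(p=q\), the same holds with \(O_P(\eta n^\varepsilon)\), for any \(\varepsilon>0\).

*Proof.* Add to \(E\) all sites having an \((\eta/n,1)\)-neighbor. There are \(O_P(\eta n)\) such sites, and (A.4) remains true. Let \(W\) be the diagonal projection on the complement of \(E\). Lemma 2(i) gives \(\Sigma\succeq c(\eta/n)^pW\). Hence
\[
\|B\|_F^2=\operatorname{tr}(\Sigma A\Sigma A)\gtrsim(\eta/n)^p\sum_{i\notin E}a_i'\Sigma a_i\ge\eta^{-2-2p}n^{-2p}\|WAW\|_F^2. \tag{A.5}
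\]

Take \(J=\eta n\). Let \(\Sigma_2\) be the covariance of the data conditional on \(\Pi_{J,1}Z\) and \((Z_i)_{i\in E}\), and let \(\Sigma_1=\Sigma-\Sigma_2\). Then \(R=\operatorname{rank}\Sigma_1\lesssim J+|E|\) and \(\Sigma_2=W\Sigma_2W\). Also, \(\Sigma_2\) is dominated by the covariance matrix of \(Y\) at the sites. By Lemma 3 and Markov's inequality,
\[
\|\Sigma_2\|_F^2=O_P(nJ^{-2p}+n^2J^{-1-2p})=O_P(\eta^{-1-2p}n^{1-2p}), \tag{A.6}
\]
uniformly in \(E\).

Put \(L=(\Sigma_1^{1/2},\Sigma_2^{1/2})\). The matrix \(L'AL\) has the same nonzero eigenvalues as \(B\). Setting its lower right block to zero leaves a matrix of rank at most \(2R\) and Frobenius norm at most \(\|B\|_F\). Hölder's inequality for Schatten norms, applied to that block, gives
\[
\|B\|_1\le\sqrt{2R}\,\|B\|_F+\|\Sigma_2\|_F\|WAW\|_F .
\]
Combine this with (A.5), (A.6) and Lemma 1. For \(p=q\), apply Lemma 3 with \(p'\) close to \(p\), which multiplies (A.6) by at most \(n^\varepsilon\). □

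## APPENDIX B: PROOFS OF THEOREMS 1(a) AND 2(a)

Suppose \(\rho=q/p<2\). Fix \(\zeta\in(1/2,1/\rho)\) and an integer \(r\) with \((1-\rho\zeta)r\ge6\). Put \(N=n^{1/(2r+1)}\).

**Lemma 5.** Whp there is a set \(E\) with \(|E|\le nN^{-1/2}\) such that every vector \(a\) with at most \(N^{\min(p,1)/2}\) nonzero entries satisfies
\[
a'\Sigma a\gtrsim N^{p/2}n^{-p}\sum_{i\notin E}a_i^2 .
\]

*Proof.* For \(\ell=1,\dots,r\), let \(\mathcal G_\ell\) be the graph of \(v^{(\ell)}\)-neighbors, where
\[
v^{(\ell)}=(N^{\rho\ell+1}/n,\ N^{-\ell}).
\]
For all these choices, \(v_1^pv_2^q=(N/n)^p\). For a set \(F\) of sites, let \(\kappa_\ell(F)\) be the number of components of the subgraph of \(\mathcal G_\ell\) induced on \(F\). Put
\[
\kappa(F)=\sum_\ell\kappa_\ell(F),\qquad\Phi(F)=\zeta r|F|-\kappa(F).
\]
Call \(F\) a *cluster* if it is connected in \(\bigcup_\ell\mathcal G_\ell\), and call a cluster *dense* if \(\Phi(F)\ge0\). The function \(\Phi\) is additive over the maximal clusters of a set.

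*Step 1: a combinatorial inequality.* Let \(F\) be a cluster of size \(m\). Let \(S_\ell\) be its number of components when only the spatial condition of \(\mathcal G_\ell\) is imposed. Define \(T_\ell\) likewise with the temporal condition. We claim that
\[
S_\ell+T_\ell-1\le\kappa_\ell(F). \tag{B.1}
\]
Form a bipartite multigraph whose vertices are these spatial and temporal components. Each \(\mathcal G_\ell\)-component supplies one edge, joining the two vertices that contain it. An edge of \(\mathcal G_j\) stays within a spatial component if \(j\le\ell\), and within a temporal component if \(j\ge\ell\). Since \(F\) is a cluster, the multigraph is connected. This proves (B.1).

*Step 2: dense clusters are rare.* Put \(S_0=T_{r+1}=m\), and note that \(S_r=1\). Adding edges in order of spatial length gives a spanning tree with \(S_{\ell-1}-S_\ell\) edges labeled \(\ell\), each satisfying the spatial condition of \(\mathcal G_\ell\). Similarly, there is a forest with \(T_{\ell+1}-T_\ell\) edges labeled \(\ell\), each satisfying the temporal condition of \(\mathcal G_\ell\).

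For a fixed labeled tree and forest, these conditions have probability at most
\[
2^{(d_1+d_2)m}(N/n)^{m-1}N^{\rho(m-1)+\sum_{\ell=1}^r\{\rho(S_\ell-1)+T_\ell-m\}}.
\]
Here we integrated out leaves one at a time, used the independence of space and time, and summed by parts.

For a dense cluster, (B.1) and \(\rho\ge1\) bound the sum in the exponent by
\[
\rho\kappa(F)-rm\le(\rho\zeta-1)rm\le-6m.
\]
There are at most \((3n/m)^m\) sets of size \(m\), and at most \((mr)^{2m}\) choices of the labeled tree and forest. Thus, for large \(n\) and all \(m\le N\), the expected number of dense clusters of size \(m\) is at most
\[
n(Cr^2m)^mN^{-3m}\le nN^{-m}.
\]
Consequently, whp no dense cluster has size in \([2r+2,N]\), and the smaller dense clusters cover at most \(nN^{-1/2}\) sites. We work on this event.

*Step 3: the exceptional set.* Let \(E\) maximize \(\Phi\) among sets whose maximal clusters have at most \(2r+1\) sites. Every maximal cluster of \(E\) is dense, since otherwise removing it would increase \(\Phi\). Hence \(|E|\le nN^{-1/2}\).

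Let \(F\) be disjoint from \(E\), with \(|F|\le\sqrt N\). The \(\mathcal G_\ell\)-neighbors of a site split by orthants into \(2^{d_1+d_2}\) cliques. So each site of \(F\) touches at most \(2^{d_1+d_2}r\) maximal clusters of \(E\), and every cluster of \(E\cup F\) has at most \(N\) sites for large \(n\). Those with more than \(2r+1\) sites have \(\Phi<0\). Removing the maximal clusters of that kind leaves a competitor of \(E\), so \(\Phi(E\cup F)\le\Phi(E)\). That is,
\[
\kappa(E\cup F)-\kappa(E)\ge\zeta r|F|. \tag{B.2}
\]

*Step 4: the variance bound.* Let \(F\) be the support of \(a\) outside \(E\), ordered by decreasing \(|a_i|\). Let \(F_\ell\) consist of the sites of \(F\) with no \(\mathcal G_\ell\)-neighbor in \(E\) or earlier in \(F\). Let \(u_i\) be the fraction of indices \(\ell\) for which \(i\in F_\ell\).

Add the sites of \(F\) to \(E\) in order. Site \(i\) increases \(\kappa_\ell\) by one if \(i\in F_\ell\), and does not increase it otherwise. By (B.2), the first \(j\) numbers \(u_i\) sum to at least \(\zeta j\), for every \(j\). Summation by parts gives
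\[
\frac1r\sum_\ell\Big(\sum_{F_\ell}|a_i|-\sum_{F\setminus F_\ell}|a_i|\Big)=\sum_F(2u_i-1)|a_i|\ge(2\zeta-1)\sum_F|a_i|.
\]
Lemma 2(ii), for the best \(\ell\), yields \(a'\Sigma a\gtrsim(N/n)^p|F|^{-1}\sum_Fa_i^2\). Finally, \(|F|\le N^{p/2}\). □

*Proof of Theorem 1(a).* Put \(k=N^{\min(p,1)/2}\). If \(\Psi\) uses at most \(n^{1+c}\) pairs, at most \(2n^{1+c}/(k-1)\) rows of \(A\) have more than \(k\) nonzero entries. Add their indices to the set \(E\) of Lemma 5. For large \(n\), (A.4) then holds with \(\eta^{-2-3p}=N^{p/4}\). Both \(\eta\) and \(1/k\) are fixed negative powers of \(n\), so Lemma 4 gives the result for small enough \(c\). □

*Proof of Theorem 2(a).* Enlarging the cutoffs if necessary, assume \(M_n\ge n\). Put \(g=n^{1+p/q}/M_n\), so that \(g\to\infty\) and \(g\le n^{p/q}\). For each \(n\), at least one of two cases occurs.

If \(r_2^{d_2}\le g^{-1/2}\), take \(v=(g^{1/4}/n,1)\). Let \(E\) contain the sites that have another site within \(v_1^{1/d_1}\) in space and \(2r_2\) in time.

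If \(nr_1^{d_1}\le n^{p/q}g^{-1/2}\), take \(v=(1,g^{1/4}n^{-p/q})\). Let \(E\) contain the sites that have another site within \(2r_1\) in space and \(v_2^{1/d_2}\) in time.

In either case, the expected size of \(E\) is \(\lesssim ng^{-1/4}\), and \(v_1^pv_2^q\ge g^{p/4}n^{-p}\). The support of a row of \(A\) has spatial diameter at most \(2r_1\) and temporal diameter at most \(2r_2\). Its sites outside \(E\) therefore have no \(v\)-neighbor in that support. Lemma 2(i) gives (A.4) with \(\eta^{-2-3p}=g^{p/8}\) for large \(n\), and Lemma 4 applies. □

## APPENDIX C: PROOFS OF THEOREMS 1(b) AND 2(b)

A *predictor* is a field \(\hat Z\) such that each \(\hat Z(x)\) is a linear combination of observations with coefficients summing to one. We build a predictor from the first quarter of the sites and refine it with the second quarter. The remaining sites turn it into an estimator.

### C.1 A Predictor Built From Pairs

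Suppose \(q\ge2p\), and fix an integer \(r\ge1\). Constants in this subsection may depend on \(r\). Let \(N\) be the largest power of \(2^{d_1d_2}\) with \(N^{2r+7}\le n/16\).

Space cubes of level \(\ell\) are dyadic cubes of volume \(N^{2\ell-2r}\), for \(-2\le\ell<r\). Time cubes of level \(\ell\ge0\) have volume \(N^{-\ell}\). Thus space becomes coarser and time finer as \(\ell\) grows.

Let \(\tilde P_\ell\) and \(\tilde Q_\ell\) be piecewise polynomial interpolation on these cubes, at rescaled fixed interior nodes. They are uniformly bounded in the supremum norm, so they satisfy the supremum bounds in (A.2) for the corresponding numbers of cubes. Let \(\mathcal U_\ell\) be the range of \(\tilde P_\ell\otimes\tilde Q_{\ell+1}\), for \(0\le\ell<r\). Let \(\mathcal U_{-1}\) be the range of \(\tilde P_0\otimes\tilde Q_0\), and put \(\mathcal U=\sum_\ell\mathcal U_\ell\).

**Lemma 6.** Whp the first quarter of the sites yields a predictor with values in \(\mathcal U\) such that each \(\hat Z(x)\) involves a bounded number of observations and
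\[
\sup_x\operatorname{var}\{Z(x)-\hat Z(x)\}\lesssim N^{-2rp}.
\]

*Proof. Step 1: suitable pairs exist.* Whp the following holds for every \(0\le\ell<r\) and all \(s,t,t'\). There are sites \((s_1,t_1)\) and \((s_2,t_2)\) such that:

- \(s_1\) and \(s_2\) share a space cube of level \(-2\), contained in the level \(\ell-2\) cube of \(s\);
- \(t_1\) and \(t_2\) lie in the level \(\ell+2\) time cubes of \(t\) and \(t'\), respectively.

Indeed, whp the first quarter contains two independent Poisson samples of intensity \(n/16\). A space cube of level \(\ell-2\) contains \(N^{2\ell}\) cubes of level \(-2\). The product of one of them with a time cube of level \(\ell+2\) has mean count at least \(N^{1-\ell}\) in each sample. For given cubes, the failure probability is therefore at most \(2e^{-N}\) if \(\ell=0\), and at most
\[
(1-N^{2-2\ell}/4)^{N^{2\ell}}\le e^{-N^2/4}
\]
otherwise. There are only polynomially many choices of cubes.

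*Step 2: an ideal interpolant.* Put
\[
\mathcal T_{-1}=\tilde P_0\otimes\tilde Q_0,\qquad \mathcal T_\ell=\tilde P_\ell\otimes(\tilde Q_{\ell+1}-\tilde Q_\ell),\qquad \mathcal S=\sum_{\ell=-1}^{r-1}\mathcal T_\ell .
\]
On \(\mathcal U_k\), the terms with \(\ell>k\) vanish and the others telescope. So \(\mathcal S\) is the identity on \(\mathcal U\). Moreover,
\[
I-\mathcal S=(I-\tilde P_0)\otimes\tilde Q_0+\sum_{\ell=0}^{r-1}(I-\tilde P_\ell)\otimes(\tilde Q_{\ell+1}-\tilde Q_\ell)+I\otimes(I-\tilde Q_r).
\]
Since \(q\ge2p\), for \(\|f\|_H\le1\) we obtain
\[
\|f-\mathcal Sf\|_\infty^2\lesssim\max_{0\le\ell\le r}N^{(2\ell-2r)p-\ell q}= N^{-2rp}. \tag{C.1}
\]

*Step 3: an observable version.* Let \(\ell\ge0\), and consider the product of a level \(\ell\) space cube and a level \(\ell+1\) time cube. Since \(\tilde Q_{\ell+1}-\tilde Q_\ell\) annihilates constants, \(\mathcal T_\ell f\) is there a sum of boundedly many terms
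\[
b(x)\{f(s,t)-f(s,t')\}.
\]
Here \(b\) is a uniformly bounded polynomial, and the nodes \(t,t'\) share a time cube of level \(\ell\). Define \(\hat{\mathcal T}_\ell\) by replacing each difference with \(f(s_1,t_1)-f(s_2,t_2)\), using the sites of Step 1. Define \(\hat{\mathcal T}_{-1}\) by replacing each nodal value \(f(s,t)\) with \(f(s_1,t_1)\), using Step 1 at level \(0\).

Each \(\hat{\mathcal T}_\ell\) is bounded in the supremum norm and has range in \(\mathcal U_\ell\). The sum \(\hat{\mathcal S}=\sum_\ell\hat{\mathcal T}_\ell\) reproduces constants.

Put \(\delta=N^{-1/(d_1+d_2)}\). We claim that
\[
\|(\hat{\mathcal T}_\ell-\mathcal T_\ell)f\|_\infty\lesssim\delta\|f\|_\infty\qquad(f\in\mathcal U_k,\ k\le\ell). \tag{C.2}
\]
A polynomial on a box varies by at most a multiple of \(\delta\) times its supremum over any sub-box whose sides are smaller by the factor \(\delta\). There are two cases.

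- If \(k\ge\ell-1\), the points \((s,t)\) and \((s_1,t_1)\) share such a sub-box of a box on which \(f\) is polynomial. So do \((s,t')\) and \((s_2,t_2)\). This case includes \(\ell=-1\).
- If \(k\le\ell-2\), the points \((s,t)\) and \((s,t')\) share such a sub-box, and so do \((s_1,t_1)\) and \((s_2,t_2)\). Both differences are then \(\lesssim\delta\|f\|_\infty\).

This proves (C.2).

*Step 4: contraction.* Put \(w=\delta^{-1/(r+1)}\), and give \(\mathcal U\) the norm
\[
\|f\|_*=\inf\Big\{\sum_{k=-1}^{r-1}w^{k+1}\|f_k\|_\infty:\ f=\sum_kf_k,\ f_k\in\mathcal U_k\Big\}\ge\|f\|_\infty .
\]
For \(f\in\mathcal U_k\), we have \((I-\hat{\mathcal S})f=\sum_\ell(\mathcal T_\ell-\hat{\mathcal T}_\ell)f\). Use boundedness for \(\ell<k\) and (C.2) for \(\ell\ge k\). This gives
\[
\|(I-\hat{\mathcal S})f\|_*\lesssim(w^k+\delta w^r)\|f\|_\infty\le2w^k\|f\|_\infty .
\]
Hence \(I-\hat{\mathcal S}\) has norm \(\lesssim1/w\) on \(\mathcal U\).

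For \(\|f\|_H\le1\), we have \(\|\mathcal Sf\|_*\lesssim w^r\). Choose a fixed integer \(m\) with \(w^{r-m}\le N^{-rp}\). Splitting \(f=\mathcal Sf+(f-\mathcal Sf)\) and using (C.1), we get
\[
\|(I-\hat{\mathcal S})^mf\|_\infty\lesssim N^{-rp}.
\]
Set \(\hat Z=Z-(I-\hat{\mathcal S})^mZ=\hat{\mathcal S}\sum_{j<m}(I-\hat{\mathcal S})^jZ\). This predictor has values in \(\mathcal U\) and involves boundedly many observations at each point. Now apply (A.1). □

### C.2 Refinement

From now on, \(J\) is the largest power of \(2^{d_1}\) not exceeding \(c_0n\), where \(c_0\le1/100\) is a small enough constant.

**Lemma 7.** Let \(p<q\), \(h\le J^{1-p/q}\) and \(2<g\le J/h\). Let \(\hat Z_0\) be a predictor from the first quarter of the sites, with values in \(V_{J/g,h}\) and
\[
\int\operatorname{var}(Z-\hat Z_0)\lesssim g^qJ^{-p}.
\]
Then the first half of the sites yields a predictor \(\hat Z\) with values in \(V_{J,h}\) and
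\[
\int\operatorname{var}(Z-\hat Z)=O_P(J^{-p}).
\]
If \(\hat Z_0(x)\) involves only observations in the tube of \(x\), so does \(\hat Z(x)\). If \(h=1\) and each \(\hat Z_0(x)\) involves boundedly many observations, then whp each \(\hat Z(x)\) involves at most \(g^{2q}n^{o(1)}\).

*Proof.* Put \(g_0=g\) and \(g_i=g_{i-1}^{2q/(2q+1)}\), stopping once \(g_i\le2\). There are \(O(\log\log n)\) steps, and \((g_{i-1}/g_i)^q=g_i^{1/2}\).

At step \(i\), take \(n_i=\lceil\Lambda Jg_i^{-1/2}\rceil\) fresh sites \(y\), where \(\Lambda\) is a constant. With \(\Pi_i=\Pi_{J/g_i,h}\), set
\[
\hat Z_i(x)=\hat Z_{i-1}(x)+\frac1{n_i}\sum_y\Pi_i(x,y)\{Z(y)-\hat Z_{i-1}(y)\}.
\]
Let \(\mathcal E_i\) be the integrated error variance, averaged over the fresh sites. The correction is unbiased for \(\Pi_i(Z-\hat Z_{i-1})\), and \(\hat Z_{i-1}\) lies in the range of \(\Pi_i\). Lemma 3 gives
\[
\mathcal E_i\le\int\operatorname{var}(Z-\Pi_iZ)+\frac{\sup_y\Pi_i(y,y)}{n_i}\,\mathcal E_{i-1}\le Cg_i^qJ^{-p}+\frac{C}{\Lambda g_i^{1/2}}\,\mathcal E_{i-1}.
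\]
With \(\Lambda=2C\), the ratios \(u_i=\mathcal E_i/(g_i^qJ^{-p})\) satisfy \(u_i\le C+u_{i-1}/2\), and so remain bounded. The error bound follows by Markov's inequality. Since \(\sum_ig_i^{-1/2}\lesssim1\), at most \(n/4\) fresh sites are needed when \(c_0\) is small. Every step acts within tubes.

For \(h=1\), (A.3) shows that \(\Pi_i(x,\cdot)\) is supported on \(O(\log n)\) dyadic boxes, each of volume \(\lesssim g_i(\log n)^2/J\). By a Chernoff bound, whp all these boxes contain \(\lesssim g_i(\log n)^2\) sites. Step \(i\) thus multiplies the number of observations involved by at most \(Cg_i(\log n)^3\). Finally, \(\prod_{i\ge1}g_i\le g^{2q}\). □

### C.3 From Prediction to Estimation

**Lemma 8.** Let \(\hat Z\) be as in the conclusion of Lemma 7. There is a WCL score with \(1/\operatorname{eff}(\Psi_w)=O_P(1)\). If each \(\hat Z(x)\) involves at most \(k\) observations, the score uses at most \(J(k+1)^2\) pairs. If \(\hat Z\) acts within tubes, it uses only pairs within tubes.

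*Proof.* Fix a nonzero smooth function \(\psi\), supported inside the unit space cube, with \(|\psi|\le1\) and orthogonal to the polynomials of our fixed degree. Let \(\psi_b\) be its copy on the \(b\)th of the \(J\) space cubes. Let \(D_b\) be the product of that cube with the time domain. Put \(R=Z-\hat Z\). Since \(\hat Z\) is polynomial in \(s\) on each \(D_b\),
\[
\xi_b:=J\int\psi_b(s)Z(s,t)\,ds\,dt=J\int\psi_b(s)R(s,t)\,ds\,dt. \tag{C.3}
\]

Let \(\Xi\) be the covariance matrix of the \(\xi_b\). In (A.1), take \(\psi_b\) times a fixed function equal to one on the time domain. Since \(\|\psi_b\|_{H_1}^2\lesssim J^p\), we get \(\Xi_{bb}\gtrsim J^{-p}\). Also, by (A.2),
\[
\sum_b\Big(J\int\psi_bf\Big)^2\le J\|f-P_Jf\|_2^2\lesssim J^{-p}\|f\|_{H_1}^2 .
\]
So \(\Xi\) has operator norm \(\lesssim J^{-p}\), and \(\|\Xi\|_F^2\lesssim J^{1-2p}\).

Condition on the construction of \(\hat Z\), and write \(\int\operatorname{var}R=LJ^{-p}\), where \(L=O_P(1)\). At least \(J/2\) indices satisfy \(J\int_{D_b}\operatorname{var}R\le2LJ^{-p}\). Retain those for which \(D_b\) contains at least two sites of the second half. Whp at least \(J/4\) indices are retained, since \(J\le n/100\).

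Condition also on which \(D_b\) contains each site. The first two such sites \(x_b,y_b\) in each retained \(D_b\) are then independent and uniform on \(D_b\), independently over \(b\). Define
\[
\mathcal Q=\sum_bX_bY_b,\qquad X_b=\psi_b(x_b)R(x_b),\quad Y_b=\psi_b(y_b)R(y_b),
\]
where \(\psi_b\) is evaluated at the spatial coordinate.

The Gaussian mean of \(\mathcal Q\) is \(\sum_b\operatorname{cov}(X_b,Y_b)\). As functions of the sites, these terms are independent. They have means \(\Xi_{bb}\), by (C.3), and second moments at most \(4L^2J^{-2p}\). Chebyshev's inequality gives \(\mathbb E\mathcal Q\gtrsim J^{1-p}\) whp.

For any matrix \(M\), we have \(\operatorname{var}(Z'MZ)\le2\operatorname{tr}(M\Sigma M'\Sigma)\). Therefore
\[
\operatorname{var}\mathcal Q\le2\sum_{b,b'}\operatorname{cov}(X_b,X_{b'})\operatorname{cov}(Y_b,Y_{b'}).
\]
Averaged over the sites, a term with \(b\ne b'\) equals \(\Xi_{bb'}^2\), by independence and (C.3). A term with \(b=b'\) has average at most \(4L^2J^{-2p}\). Thus \(\operatorname{var}\mathcal Q=O_P(J^{1-2p})\).

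Each residual is a contrast, and contrasts \(a'Z\) and \(\tilde a'Z\) satisfy
\[
(a'Z)(\tilde a'Z)=-\tfrac12\sum_{i,j}a_i\tilde a_jU_{ij}^2.
\]
Hence \(\mathcal Q-\mathbb E\mathcal Q\) is a multiple of a score (1) that uses the stated pairs. Its information is \(G=(\mathbb E\mathcal Q)^2/\operatorname{var}\mathcal Q\), so \(n/G=O_P(1)\). □

*Proof of Theorem 1(b).* Apply Lemma 7 to the predictor of Lemma 6, with \(h=1\) and \(g=N^4\). Since \(J\asymp N^{2r+7}\) and \(g^q\ge N^{8p}\), the initial error is small enough.

The space \(\mathcal U_\ell\) has \(j=N^{2r-2\ell}\) space cubes and \(k=N^{\ell+1}\) time cubes. Thus \(jk^*\lesssim N^{2r+1}(\log n)^2=o(J/g)\). As \(\mathcal U_{-1}\subset\mathcal U_0\), it follows that \(\mathcal U\subset V_{J/g,1}\) for large \(n\).

The refined predictor involves at most \(n^{8q/(2r+7)+o(1)}\) observations at each point. Apply Lemma 8, having chosen \(r\) with \(16q/(2r+7)<\varepsilon\). □

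*Proof of Theorem 2(b).* Let \(h\) be the largest power of \(2^{d_1}\) not exceeding \(J^{1-p/q}\), and let \(g=J/h\). Whp every tube contains a site of the first quarter. Let \(\hat Z_0\) equal one such observation throughout each tube. It lies in \(V_{h,h}\) and has bounded error variance, while \(g^qJ^{-p}\ge1\). Lemmas 7 and 8 apply. All pairs used are admitted by \(r_1=h^{-1/d_1}\) and \(r_2=1\), for which \(M_n=n^2/h\asymp n^{1+p/q}\). □

## APPENDIX D: PROOF OF THEOREM 3

The \(n\)th site is independent of the predictors of Appendix C. If \(p<q\), the predictor used for Theorem 2(b) gives \(\operatorname{mse}(n-1)=O_P(n^{-p})\). If \(p=q\), it gives \(O_P(n^{-p'})\) for every \(p'<p\).

For (a), apply Lemma 5 to the coefficient vector of a prediction error, which equals one at the target site. Whp, for all but \(o(n)\) targets, every linear prediction from at most \(N^{\min(p,1)/2}-1\) other sites has error variance \(\gtrsim N^{p/2}n^{-p}\). By exchangeability, this holds whp for the \(n\)th site. Comparison with the preceding bound proves (a).

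For (b), the predictor used for Theorem 1(b) gives \(\operatorname{mse}(n^\varepsilon)=O_P(n^{-p})\). With probability at least \(1-2^{d_1}\eta\), the \(n\)th site has no \((\eta/n,1)\)-neighbor. Lemma 2(i) then gives \(\operatorname{mse}(n-1)\gtrsim(\eta/n)^p\). Since \(\eta>0\) is arbitrary, the ratio is \(O_P(1)\). □

## APPENDIX E: PROOF OF PROPOSITION 1

Rescaling either coordinate changes (2) by bounded factors, and the arguments below hold on any bounded box. So we may take unit ranges.

For model 1, the product term has spectral density proportional to (2). Each \(H_i\) contains a function equal to one on its cube, so the constant kernel is dominated there by a multiple of the Matérn kernel. By the Schur product theorem, the other two terms are dominated by a multiple of the product term.

For model 2, put \(\lambda=\nu+d/2\) and \(z=|u|^{2\alpha}\). The spatial Fourier transform of (3) is proportional to
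\[
(1+\|\omega\|^2)^{-\lambda}\,(1+z)^{-(\tau-\beta d/2)}\left\{\frac{1+\|\omega\|^2(1+z)^\beta}{1+\|\omega\|^2}\right\}^{-\lambda}.
\]
The second factor is the Laplace transform of a gamma variable. The third is completely monotone in \(z\), and is the Laplace transform of a nonnegative variable with mean at most \(\lambda\beta\). Their product is therefore \(\mathbb Ee^{-zY}\), where \(\mathbb EY\lesssim1\) and \(\mathbb P(1\le Y\le3+2\lambda\beta)\gtrsim1\), uniformly in \(\omega\).

Let \(\pi_y\) be the stable density with characteristic function \(\exp(-y|u|^{2\alpha})\). For \(0<\alpha<1\),
\[
\pi_y(\xi)\asymp y^{-1/(2\alpha)}\big(1+y^{-1/(2\alpha)}|\xi|\big)^{-1-2\alpha}.
\]
The spectral density of (3) is proportional to \((1+\|\omega\|^2)^{-\lambda}\,\mathbb E\pi_Y(\xi)\). The properties of \(Y\) give \(\mathbb E\pi_Y(\xi)\gtrsim(1+|\xi|)^{-1-2\alpha}\) everywhere, and the reverse bound for \(|\xi|\ge1\).

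It remains to bound the contribution of \(|\xi|<1\), where \(\mathbb E\pi_Y\) has mass at most one. For fixed \(\omega\), let \(m(\xi)=\sum_ja_je^{i\omega's_j+i\xi t_j}\). Convolution with the suitably normalized Fourier transform of a smooth cutoff, equal to one on the time domain, leaves \(m\) unchanged. The Cauchy–Schwarz inequality gives
\[
\sup_{|\xi|\le1}|m(\xi)|^2\lesssim\int|m(\xi)|^2(1+|\xi|)^{-1-2\alpha}\,d\xi.
\]
Integration against \((1+\|\omega\|^2)^{-\lambda}\,d\omega\) completes the proof. □
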